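# Fisher Consistency of Multicategory Hinge Losses under Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Some Fisher inconsistent multicategory hinge losses become consistent when the scores are confined to a simplex on which the loss is linear. Liu (2007) found this repair and left open whether a constraint can also repair the Crammer–Singer loss. We ask which losses can be repaired by any convex constraint, combined with any decision rule. For a piecewise linear convex loss, a repair exists exactly when Liu's repair applies after an affine change of variables. For losses that treat the classes symmetrically, this means having a nonzero derivative at the origin.

The Crammer–Singer loss cannot be repaired when there are $k\ge3$ classes. No compact convex constraint lowers its worst-case excess error, and a nonconvex repair with the argmax rule needs exactly $k-1$ convex pieces. For the structured SVM with a symmetric cost under which all labels look alike, a repair exists exactly when labels have antipodes. This holds for rankings under Kendall's distance, and fails for matchings and for sequences over three or more letters.

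## 1 Background on Bounded Constraints

A multicategory Support Vector Machine (SVM) assigns to each input a score vector $f=(f_1,\dots,f_k)$ with $\sum_jf_j=0$, and predicts a label with the largest score. Its loss is Fisher consistent if minimizing the conditional expected loss yields a most probable label. Liu (2007) compared four losses, whose lettering we keep:

(a) $[1-f_y]_+$;

(b) $\sum_{j\ne y}[1+f_j]_+$ (Lee et al., 2004);

(c) $\sum_{j\ne y}[1+f_j-f_y]_+$ (Weston and Watkins, 1999);

(d) $[1+\max_{j\ne y}f_j-f_y]_+$ (Crammer and Singer, 2001).

For $k\ge3$, only Loss (b) is consistent; see also Zhang (2004) and Tewari and Bartlett (2007). Liu observed that, after rescaling, the constraints $f_j\ge-1$ turn each of (a), (b) and (c) into the consistent loss

(e) $-f_y$, on the simplex $\{f:\sum_jf_j=0,\ \min_jf_j\ge-1\}$.

He reported being unable to do the same for Loss (d).

Is it a coincidence that three different losses lead to the same repair? There are many other constraints to try. They may be curved or unbounded, may treat the classes unequally, and may be paired with a rule other than argmax. They also include linear subspaces. This matters in structured prediction, where the scores are nearly always required to decompose over the factors of a graph.

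Section 2 states the question for general misclassification costs. Section 3 shows that, for hinge losses, any successful constraint can be replaced by one that produces Loss (e). Section 4 applies this to Loss (d) and the structured SVM. Section 5 treats approximate and nonconvex repairs, and Section 6 concludes.

## 2 Constrained Losses and General Costs

Let $k\ge2$, and let $L(z,y)$ be the cost of predicting $z$ when the label is $y$. We assume $L(y,y)=0$ and $L(z,y)>0$ for $z\ne y$, and write $L_z=(L(z,y))_y\in\mathbb R^k$. For a nonzero vector $P\ge0$ of class probabilities, the set of Bayes labels is
$$B(P)=\operatorname{argmin}_z\,L_z\cdot P .$$
We do not normalize $P$ unless its scale matters. The notation $\pi>0$ means that all coordinates are positive, $e_j$ is the $j$th unit vector, and $\mathbf 1=\sum_je_j$.

The cost is *balanced* if every label is a Bayes label for some $\pi>0$. The 0–1 cost is balanced, with $\pi=\mathbf 1$. So is every *homogeneous* cost, meaning one that is invariant under a group acting transitively on the labels.

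A *loss* $V=(V_1,\dots,V_k)$ consists of convex functions $V_y:E\to[0,\infty)$ on a Euclidean space $E$ of any dimension. It is *polyhedral* if each $V_y$ is a maximum of finitely many affine functions. For any $P\in\mathbb R^k$, put $R_P=\sum_yP_yV_y$.

A *constraint* is a nonempty set $D\subseteq E$, and a *decision rule* is any map $\psi:D\to\{1,\dots,k\}$. A *minimizer for $P$* is a minimizer of $R_P$ over $D$.

- The triple $(V,D,\psi)$ is *Fisher consistent* if, for every probability vector $P$, minimizers exist and $\psi$ maps all of them into $B(P)$.
- It is *calibrated* if, for every probability vector $P$, $\psi$ eventually takes values in $B(P)$ along every minimizing sequence.
- The loss $V$ is *repairable* if $(V,D,\psi)$ is Fisher consistent for some convex $D$ and some $\psi$.

We say that $V$ *contains Loss (e)* if there are $c_1,\dots,c_k\in E$, $\alpha\in\mathbb R^k$ and $\beta>0$ such that
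$$V\Big(\sum_zq_zc_z\Big)=\alpha+\beta\sum_zq_zL_z\qquad\text{for every probability vector }q. \tag{1}$$
For the 0–1 cost, the $y$th coordinate of (1) is $\alpha_y+\beta(1-q_y)$. Up to scale and additive constants, this is Loss (e) in the variable $f=kq-\mathbf 1$.

We use three elementary facts about a nonempty convex set $F\subseteq E$.

**(F1)** If $\pi>0$ and $R_\pi$ is affine on $F$, then $V$ is affine on $F$. Indeed, each $V_y$ is then both convex and concave there.

**(F2)** A nonnegative affine function on $F$ that vanishes at a relative interior point vanishes on $F$.

**(F3)** If $V$ is affine on $F$ and the span of $V(F)-V(F)$ contains every $L_z-L_1$, then $V$ contains Loss (e). To see this, take a relative interior point $f^0$ and directions $v_z$ parallel to $F$ that the linear part of $V$ maps to $L_z-L_1$. Set $c_z=f^0+\beta v_z$ with $\beta>0$ small.

## 3 Fisher Consistency of Constrained Hinge Losses

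Earlier characterizations of consistency concern a loss on a given domain (Tewari and Bartlett, 2007; Finocchiaro et al., 2024). Here the domain is the unknown. We borrow two ideas. Ramaswamy and Agarwal (2016) prove dimension lower bounds by perturbing $P$ in directions that leave a minimizer unchanged. Frongillo and Waggoner (2021) apply Hoffman's error bound to polyhedral losses. Dimension alone cannot answer our question, since Losses (c) and (d) use the same number of scores.

The bound of Hoffman (1952) says the following. If $g$ is a maximum of finitely many affine functions and $F=\{g\le0\}$ is nonempty, then $\operatorname{dist}(f,F)\le\kappa[g(f)]_+$ for some constant $\kappa$ and all $f$.

**Polyhedral losses:**

**Lemma 1.** *Let $V$ be polyhedral, $D$ convex, $\pi>0$ and $r=\inf_DR_\pi$. There is a nonempty polyhedron $F\subseteq E$, on which $V$ is affine, with the following properties. Whenever $\delta\in\mathbb R^k$ and $R_\delta$ equals a constant $c$ on $F$:*

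*(1) there is $K$ such that $|R_\delta-c|\le K(R_\pi-r)$ on $D$;*

*(2) if $(V,D,\psi)$ is Fisher consistent or calibrated, then $L_z\cdot\delta$ is the same for all $z\in B(\pi)$.*

**Proof:** The convex sets $\{(f,t):t>R_\pi(f)\}$ and $D\times\{r\}$ are disjoint. A separating hyperplane cannot be vertical, because the first set projects onto all of $E$. Hence there is an affine function $h$ with $h\le R_\pi$ on $E$ and $h\ge r$ on $D$.

Put $g=R_\pi-h$. Then $g\ge0$ on $E$ and $g\le R_\pi-r$ on $D$, so $\inf g=0$. A polyhedral function attains a finite infimum. Thus $F=\{g=0\}$ is a nonempty polyhedron, and $V$ is affine on it by (F1).

Let $\Lambda$ be a Lipschitz constant of $R_\delta$. For $f\in D$, Hoffman's bound gives
$$|R_\delta(f)-c|\le\Lambda\operatorname{dist}(f,F)\le\Lambda\kappa\,g(f)\le\Lambda\kappa\,(R_\pi(f)-r).$$
This proves part (1).

For part (2), choose $t>0$ with $tK\le1/2$ and $\pi\pm t\delta>0$. On $D$,
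$$\tfrac12(R_\pi-r)\le R_{\pi\pm t\delta}-(r\pm tc)\le\tfrac32(R_\pi-r).$$
So $\pi$, $\pi+t\delta$ and $\pi-t\delta$ have the same minimizers and the same minimizing sequences. Under either hypothesis, they have a common Bayes label $z$. For $z'\in B(\pi)$ we get $(L_z-L_{z'})\cdot\pi=0$ and $(L_z-L_{z'})\cdot(\pi\pm t\delta)\le0$. Hence $(L_z-L_{z'})\cdot\delta=0$. □

Lemma 1 replaces an arbitrary constraint by a flat piece of the loss itself.

**Theorem 1.** *For a polyhedral loss $V$ and a balanced cost, the following are equivalent:*

*(1) $V$ is repairable;*

*(2) $(V,D,\psi)$ is calibrated for some convex $D$ and some $\psi$;*

*(3) $V$ contains Loss (e).*

**Proof:** Assume either of the first two statements, and apply Lemma 1 to a $\pi>0$ for which all labels are Bayes. Let $U$ be the span of $V(F)-V(F)$. If $\delta\perp U$, then $R_\delta$ is constant on $F$, so $\delta\perp L_z-L_1$ for every $z$. Thus every $L_z-L_1$ lies in $U$, and (F3) applies.

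Conversely, suppose that $V$ contains Loss (e), and let $D=\operatorname{conv}\{c_1,\dots,c_k\}$. For each $f\in D$, fix a representation $f=\sum_zq_zc_z$, and let $\psi(f)$ be a label with the largest $q_z$. Writing $\ell=\min_zL_z\cdot P$, we have
$$R_P(f)-\min_DR_P=\beta\sum_zq_z(L_z\cdot P-\ell)\ge\frac\beta k\,(L_{\psi(f)}\cdot P-\ell).$$
This gives both Fisher consistency and calibration. □

The common outcome for Losses (a), (b) and (c) is therefore forced. If any convex constraint repairs a polyhedral loss, then so does a polytope with at most $k$ vertices on which the loss is Loss (e).

**Symmetric losses:**

Now take the 0–1 cost and $E=\{f:\sum_jf_j=0\}$. Call $V$ *symmetric* if it is unchanged when labels and score coordinates are permuted together. If such a loss is differentiable at the origin, symmetry gives $\nabla V_y(0)=-\gamma(e_y-\mathbf 1/k)$ for a scalar $\gamma$.

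**Theorem 2.** *Let $V$ be a symmetric convex loss.*

*(1) If $V$ is repairable, then it is differentiable at $0$ and $\gamma\ne0$.*

*(2) If $V$ is differentiable near $0$ and $\gamma>0$, then every sufficiently small closed ball about $0$ makes it Fisher consistent with the argmax rule. For $\gamma<0$, the same holds with argmin.*

*In particular, a symmetric polyhedral loss is repairable if and only if it has a nonzero derivative at $0$.*

**Proof:** For part (1), let $f^*$ be a minimizer for $\mathbf 1$. By the first-order condition, there are subgradients $g_y\in\partial V_y(f^*)$ with $(\sum_yg_y)\cdot(f-f^*)\ge0$ on $D$. If $\sum_y\delta_yg_y=0$, then $f^*$ is also a minimizer for $\mathbf 1\pm t\delta$ when $t$ is small. The label $\psi(f^*)$ then both maximizes and minimizes $\delta_y$, so $\delta$ is constant.

Since $\dim E=k-1$, some linear relation among the $g_y$ exists. Hence $\sum_yg_y=0$, and any $k-1$ of the $g_y$ form a basis. In particular, $f^*$ minimizes $R_{\mathbf 1}$ over all of $E$.

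Suppose $f^*\ne0$. Its permutations also minimize $R_{\mathbf 1}$ over $E$. They span $E$ and average to $0$, so their convex hull has $0$ in its interior. By (F1), $V$ is affine on this hull, and thus differentiable at $0$. If $\gamma=0$, then $V_y(f^*)=V_y(0)=\min_EV_y$ for all $y$. That would make $f^*$ a minimizer for every $P$, which is impossible.

Suppose $f^*=0$, and that $\partial V_1(0)$ contains some $g\ne g_1$. Write $g_1-g=\sum_{y\ge2}\delta_yg_y$ and set $\delta_1=0$. For small $t>0$,
$$\big(g_1+t(g-g_1)\big)+\sum_{y\ge2}(1+t\delta_y)g_y=0 .$$
So $0$ minimizes $R_P$ over $E$ for the nonconstant vector $P=\mathbf 1+t\delta$, and by symmetry for all its permutations. These have no common Bayes label, a contradiction. Thus $\partial V_1(0)=\{g_1\}$ with $g_1\ne0$, and part (1) follows by symmetry.

For part (2), we may assume $\gamma>0$, replacing $f$ by $-f$ otherwise. A differentiable convex function has a continuous gradient. The quantity $(e_i-e_j)\cdot(\nabla V_i-\nabla V_j)$ equals $-2\gamma$ at $0$, so it is negative on a small ball $D$ for all $i\ne j$. A minimizer $f$ for $P$ satisfies $\nabla R_P(f)=-\mu f$ with $\mu\ge0$.

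Suppose $P_i>P_j$ but $f_i\le f_j$. Put $u=e_i-e_j$, and let $\bar P$ be $P$ with its $i$th and $j$th entries averaged. The convex function $R_{\bar P}$ is invariant under exchanging $f_i$ and $f_j$, so $u\cdot\nabla R_{\bar P}(f)\le0$. Therefore
$$0\le\mu(f_j-f_i)=u\cdot\nabla R_{\bar P}(f)+\tfrac12(P_i-P_j)\,u\cdot(\nabla V_i-\nabla V_j)(f)<0 .$$
This contradiction shows that $P_i>P_j$ implies $f_i>f_j$, which proves part (2).

Finally, a polyhedral function that is differentiable at $0$ is affine near $0$. □

Bartlett et al. (2006) showed that a convex binary margin loss is calibrated exactly when it has a negative derivative at $0$. Losses (a) and (c) show that the analogous statement fails for $k\ge3$. By Theorem 2, the derivative at $0$ still decides whether a symmetric hinge loss can be repaired. Part (2) is a local version of the order-preservation argument of Zhang (2004).

**Remark:** Losses (c) and (d) belong to the ordered weighted family $\sum_iw_i[1+f_{(i)}-f_y]_+$ of Usunier et al. (2009). Here $f_{(1)}\ge\dots\ge f_{(k-1)}$ are the scores other than $f_y$, and $w\ne0$ is nonnegative and nonincreasing. Such a loss is differentiable at $0$ only if the weights are equal. Up to scale, Loss (c) is thus the only repairable member.

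## 4 Loss (d) with a General Cost

In this section the cost is symmetric, $L(z,y)=L(y,z)$, and
$$V_y(f)=\max_j\{L(j,y)+f_j-f_y\},\qquad f\in\mathbb R^k. \tag{2}$$
This is the loss of the structured SVM (Taskar et al., 2004; Tsochantaridis et al., 2005). For the 0–1 cost it is Loss (d). It is unchanged by adding a constant to all scores, so we omit the sum-to-zero condition.

The closest earlier results concern unconstrained scores. Nowak-Vila et al. (2022) showed that, for $k\ge3$, consistency of (2) forces $L$ to be a metric in which, for any three labels, some label lies between each two of them. Fei and Luo (2026) showed that this condition is not sufficient, with the three-dimensional Hamming cube among their counterexamples. Under constraints, a different property is decisive.

Call labels $a,b$ *antipodal* if
$$L(z,a)+L(z,b)=L(a,b)\qquad\text{for every label }z.$$

**Theorem 3.** *Let $L$ be symmetric and let $V$ be the loss (2).*

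*(1) If $V$ is repairable, then for every $\pi>0$ there are labels $a,b$, possibly equal, with $B(\pi)\subseteq B(e_a+e_b)$.*

*(2) If there is an antipodal pair, then $V$ is repairable.*

*(3) Suppose every label has an antipode. Then one may take $D=\operatorname{conv}\{-\epsilon L_1,\dots,-\epsilon L_k\}$ for small $\epsilon>0$, and $\epsilon=1$ if $L$ is a metric. Whenever the Bayes label is unique, it is the unique argmax of the minimizer.*

*In particular, for a balanced symmetric cost, $V$ is repairable if and only if there is an antipodal pair.*

**Proof:** For part (1), take $F$ from Lemma 1 and a relative interior point $f^0$. Choose $a,b$ to maximize $L(a,b)+f^0_a+f^0_b$. Using $j=b$ in $V_a$ and $j=a$ in $V_b$ gives
$$V_a+V_b\ge2L(a,b)\quad\text{on }\mathbb R^k. \tag{3}$$
The choice of $a,b$ makes this an equality at $f^0$, and hence on $F$ by (F2).

Apply Lemma 1 with $\delta=e_a+e_b$. By its first part, a minimizer $f$ for $\pi$ attains equality in (3), so it is also a minimizer for $\delta$. Thus $\psi(f)\in B(\pi)\cap B(\delta)$. By its second part, $L_z\cdot\delta$ is constant on $B(\pi)$. Hence $B(\pi)\subseteq B(\delta)$.

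For part (2), let $a,b$ be antipodal. They are distinct, since $k\ge2$. Choose $s\in(0,L(a,b))$ different from every $L(b,y)-L(a,y)$. Let $f^0_a=s$ and $f^0_b=0$, and let the other coordinates of $f^0$ be below $-\max L$.

On a small ball about $f^0$, the maximum in (2) is attained at a fixed label $\tau(y)\in\{a,b\}$, with $\tau(a)=b$ and $\tau(b)=a$. So $V$ is affine there, with linear part $v\mapsto(v_{\tau(y)}-v_y)_y$. The range of this map is $\{u:u_a+u_b=0\}$, which contains every $L_z-L_1$ by antipodality. By (F3), $V$ contains Loss (e). The converse half of the proof of Theorem 1, which does not use balance, now gives a repair.

For part (3), choose $\epsilon>0$ with $\epsilon|L(z,i)-L(z,j)|\le L(i,j)$ for all $z,i,j$. For a metric, $\epsilon=1$ works. Let $f=-\epsilon\sum_zq_zL_z$, and let $\bar y$ be the antipode of $y$. Then
$$L(j,y)+f_j=L(y,\bar y)-L(j,\bar y)+f_j\le L(y,\bar y)+f_{\bar y},$$
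so the maximum in (2) is attained at $\bar y$. Consequently
$$V_y(f)=L(y,\bar y)+f_{\bar y}-f_y=(1-\epsilon)L(y,\bar y)+2\epsilon\sum_zq_zL(z,y).$$
This is identity (1) with $c_z=-\epsilon L_z$. If $B(P)=\{z\}$, the only minimizer is $c_z$, whose unique largest coordinate is the $z$th.

Finally, suppose the cost is balanced and $V$ is repairable. Part (1) gives $a,b$ for which $L(z,a)+L(z,b)$ does not depend on $z$. Taking $z=a$ shows that the pair is antipodal. □

For the 0–1 cost and $k\ge3$, no pair is antipodal. This settles the case left open by Liu: **no convex constraint makes Loss (d) Fisher consistent, whatever the decision rule.**

Theorem 3 also decides the standard homogeneous costs.

| Labels | Cost | Repairable |
|---|---|---|
| $k$ classes | 0–1 | iff $k=2$ |
| $k$ equally spaced directions | arc length | iff $k$ is even |
| words of a fixed length over $r\ge2$ letters | Hamming distance | iff $r=2$ |
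| $m$-subsets of $n$ items, $0<m<n$ | number of wrong items | iff $n=2m$ |
| rankings | Kendall's distance | yes |
| rankings | sum of squared rank differences | yes |
| rankings of at least 3 items | sum of absolute rank differences | no |
| bipartite matchings of at least 3 pairs | number of wrong pairs | no |

In the positive cases, the antipode is the opposite direction, the complement or the reversed ranking. In each negative case, every label has at least two farthest labels, whereas an antipode would be the unique farthest one.

The binary Hamming case is familiar, since additive scores turn (2) into a sum of binary hinge losses. For three or more letters, the theorem rules out every choice of factor graph at once, because each choice constrains $f$ to a subspace.

**Remark:** For Kendall's distance, a ball suffices. Let $s_{ij}(z)=\pm1$ record the order of items $i<j$ in the ranking $z$, and require
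$$f_z=\tfrac12\sum_{i<j}u_{ij}s_{ij}(z),\qquad\|u\|_2\le1 .$$
Each pair ordered differently from $y$ contributes $1-u_{ij}s_{ij}(y)\ge0$ to (2). So the reversed ranking attains the maximum, and $V_y=\sum_{i<j}(1-u_{ij}s_{ij}(y))$. If $\mathbb E\,s(Y)\ne0$, the minimizing $u$ is a positive multiple of it, and $\operatorname{argmax}_zf_z=B(P)$. Otherwise every ranking is Bayes. Without constraints this loss is inconsistent for three or more items, since the three rankings of a Condorcet cycle violate the condition of Nowak-Vila et al.

**Costs that need not be balanced:**

Call a label *top* at $f$ if it has the largest score, ties allowed.

**Lemma 2.** *Let $C\subseteq\mathbb R^k$ be convex, with $k\ge3$. Suppose each pair $a,b\in\{1,2,3\}$ is jointly top at some $p^{ab}\in C$. Then some point of $C$ has at least three top labels.*

**Proof:** Label 3 is top on the segment $[p^{13},p^{23}]$, and $f_1=f_2$ at some point $p$ of it. On $[p^{12},p]$ we have $f_1=f_2$, while $f_1-\max_{j\ge3}f_j$ passes from nonnegative to nonpositive. Take a point where it vanishes. □

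**Corollary 1.** *If $k\ge3$ and $L$ is a metric whose triangle inequalities are strict for distinct labels, then the loss (2) is not repairable.*

**Proof:** Here $B(e_a+e_b)=\{a,b\}$. For $a\ne b$ and positive $P$ near $e_a+e_b$, only $a$ and $b$ can be Bayes labels. Each is preferred for some such $P$, so they tie for some $P>0$. Lemma 2, applied to $\{(-L_z\cdot P)_z:P>0\}$, gives $\pi>0$ with three Bayes labels. This violates Theorem 3(1). □

## 5 Approximate and Nonconvex Repairs of Loss (d)

We return to the 0–1 cost and Loss (d), with $k\ge3$. Without constraints, the argmax rule is correct when one class has probability above $1/2$ (Zhang, 2004; Liu, 2007). Its excess error at a minimizer is therefore at most $1/2$. One might hope that bounded constraints at least reduce this number.

**Theorem 4.** *For every compact convex $D$ and every $\psi$, there are a probability vector $P$ supported on at most two labels and a minimizer $f$ for $P$ with $P_{\psi(f)}=0$. The excess error at $f$ is thus at least $1/2$.*

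**Proof:** Suppose not. Call two distinct labels $a,b$ a *leading pair* of $f$ if $\min(f_a,f_b)$ is at least every other score. Say $f_a\ge f_b$. If $f_a-f_b\le1$, then $V_a(f)+V_b(f)=2$, the least value allowed by (3). Otherwise $V_a(f)=0$. In both cases $f$ is a minimizer for a distribution supported in $\{a,b\}$. So $\psi(f)$ belongs to every leading pair, and no point of $D$ has three top labels.

Let $O_j$ be the set of $f\in D$ for which $j$ belongs to every leading pair. Equivalently, $f_j>f_l$ for all but at most one $l\ne j$. This set is open in $D$, and $f\in O_{\psi(f)}$.

We claim that $O_a\cap O_b\ne\emptyset$ for $a\ne b$. For $P\in[e_a,e_b]$, the minimizers form a nonempty convex subset of $O_a\cup O_b$. If the two sets were disjoint, this subset would lie in just one of them. By compactness of $D$, each alternative would hold on a relatively open subset of $[e_a,e_b]$. The first holds at $e_a$ and the second at $e_b$, contradicting connectedness. So there is $f^{ab}\in D$ at which $a$ and $b$ strictly outscore all other labels.

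Next, every label $j$ is top somewhere in $D$. Let $f$ be a minimizer for $e_j$, so that $f\in O_j$. If $j$ is not top at $f$, there is a unique top label $i$, and $V_j=1+f_i-f_j$ nearby. Then $f$ is a local, hence global, minimizer of $f_i-f_j$ on $D$. Thus $f_i>f_j$ throughout $D$. This fails at $f^{jl}$ for $l\ne i,j$.

Finally, fix $a\ne b$, with $f^{ab}_a\ge f^{ab}_b$. Move from $f^{ab}$ to a point where $b$ is top. Along this segment only $a$ can outscore $b$, so somewhere both are top. Lemma 2 now gives three top labels, a contradiction. □

If convexity is dropped, a repair is trivial: allow only the $k$ points $e_1,\dots,e_k$. This amounts to minimizing the 0–1 loss directly. Almost nothing can be saved over it.

**Theorem 5.** *The least number of compact convex sets whose union makes Loss (d) Fisher consistent, under the argmax rule with some way of breaking ties, is $k-1$.*

**Proof:** For the upper bound, take the segment $\{e_1+te_2:0\le t\le1\}$ and the $k-2$ points $e_1+e_j$, $j\ge3$. With $w=(1,2,\dots,2)$,
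$$V(e_1+te_2)=w-(1-t)e_1-te_2,\qquad V(e_1+e_j)=w-e_j .$$
Breaking ties toward the larger index therefore maps every minimizer to a most probable label.

For the lower bound, suppose $D=D_1\cup\dots\cup D_N$ works. Let $M$ be the set of minimizers for $\mathbf 1$. No $f\in M$ has three top labels. Otherwise, by (3), $f$ would be a minimizer for $\mathbf 1+e_a+e_b$ for each pair among the three, and $\psi(f)$ would belong to all three pairs.

Each nonempty $M_i=M\cap D_i$ is convex, and $V$ is affine on it by (F1). At a relative interior point, let $a_i$ be a top label, and let $b_i$ have the largest score among the rest. For each $y\ne a_i$, (F2) gives $V_y=1+f_{a_i}-f_y$ on $M_i$. Since there are at least two such $y$, the label $a_i$ is top throughout $M_i$.

Likewise, $V_{a_i}$ equals either $0$ or $1+f_{b_i}-f_{a_i}$ throughout $M_i$. At a point with two top labels, $V_{a_i}=1$, so $b_i$ is top. Hence the top labels at each point of $M_i$ are $\{a_i\}$ or $\{a_i,b_i\}$.

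Form a multigraph on the labels, with one edge $\{a_i,b_i\}$ for each nonempty $M_i$. Call a label *free* if it is none of the $a_i$. We show that any two free labels $b\ne b'$ have a common neighbor.

The function $H(P)=\min_DR_P$ is concave, so its restriction to the hyperplane $P_b=P_{b'}$ is differentiable almost everywhere. Choose such a point $P$ near $\mathbf 1$, with $P_b=P_{b'}$ larger than the other coordinates. The loss vector of any minimizer for $P$ is a supergradient of $H$. So all these minimizers have the same $V_y$ for $y\ne b,b'$.

Minimizers for $P+se_b$ have $b$ as a top label. Letting $s\downarrow0$ gives a minimizer for $P$ at which $b$ is top, and similarly for $b'$. Now let $P\to\mathbf 1$ and use compactness. We obtain $f,f'\in M$, with $b$ top at $f$ and $b'$ top at $f'$, such that
$$V_y(f)=V_y(f')\qquad(y\ne b,b').$$
The sets of top labels are edges $\{a,b\}$ and $\{a',b'\}$, where $a$ and $a'$ are not free. Thus $V_{a'}(f)=V_{a'}(f')=1$. As $f$ has two top labels, $V_{a'}(f)=1+\max_jf_j-f_{a'}$. So $a'$ is top at $f$, and $a'=a$.

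All free labels therefore lie in one component, which has at least as many edges as vertices minus one. A component without free labels has at least as many edges as vertices, since each vertex is some $a_i$. Summing over components gives $N\ge k-1$. □

## 6 Discussion

Loss (e) arose as a repair for particular losses. Theorem 1 shows that, for balanced costs, it is present in every polyhedral loss that any convex constraint can make consistent. For the structured SVM with a homogeneous symmetric cost, its presence is equivalent to the existence of antipodes. From this point of view, the binary SVM works because its two labels are opposite, and rankings under Kendall's distance share that property.

Two cases remain open. For symmetric costs that are not balanced, there is a gap between parts (1) and (2) of Theorem 3. For symmetric losses that are not polyhedral, Theorem 2 does not decide those that have a nonzero derivative at the origin and kinks arbitrarily close to it. Our results concern the conditional risk, and we have not studied the effect of imposing the constraints only at training points.
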